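# Two-sided semi-tensor products for near-optimal one-bit compressed sensing without dither

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-tensor products reduce the storage needed for one-bit compressed sensing. The existing guarantee, however, uses a random dither and decays only like the inverse square root of the number of bits. We study the undithered measurements $\operatorname{sign}(A\ltimes X\ltimes B^T)$, where $X$ is an $n\times n$ signal of unit norm and $A,B$ are independent $m\times 2n$ Gaussian matrices. They produce $M=m^2$ bits from $4mn$ stored numbers.

Let $L=\log(mn)$ and $m\ge CsL^9$. With high probability, Hamming distance minimization recovers every $X$ with at most $s$ nonzero rows and columns to error $O(L^9s^2/M+\beta)$, even if a fraction $\beta$ of the bits is flipped adversarially. Up to logarithms, no measurement matrix has a smaller worst-case error. Without flips, a linear program attains this error when $s=n$. It also attains error $O(L^5s/M)$ for signals with at most $s$ nonzero entries when $m\ge CsL^5$. For the ordinary product $AXB^T$, we determine up to logarithms how the worst-case error depends on the distance of $X$ from rank one. At rank one it is of order $s/\sqrt M$ rather than $s^2/M$.

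**Keywords:** 1-bit compressed sensing, Semi-tensor product, Kronecker product, Dither, Hyperplane tessellation

## 1 Introduction

One-bit compressed sensing (1-bit CS) [2] estimates a unit vector $x\in\mathbb R^N$ from $y=\operatorname{sign}(\Phi x)$, where $\Phi\in\mathbb R^{M\times N}$. The theory is well developed when $\Phi$ is fully Gaussian. Every $s$-sparse signal is then determined up to an error of order $s/M$, apart from logarithms [3]. This rate cannot be improved [4, 5], and efficient algorithms attain it, also in the presence of bit flips [5, 6]. Signals with few nonzero rows and columns are treated in [14]. The price is that $MN$ random numbers must be generated and stored.

The published guarantees for structured matrices that we know of are much weaker. For partial circulant matrices, the error bound decays like $M^{-1/4}$ without dither [7] and like $M^{-1/2}$ with dither [8]. Building on semi-tensor compressed sensing [9], Hou and Liu [1] proposed the model $y=\operatorname{sign}(A\ltimes x+\text{dither})$, in which one small $m\times n$ matrix acts on every segment of $x$. They give an error bound of order $\sqrt{s\log(n)/m}$ for a fixed sparse signal. Their dither preserves the relative scales of the segments, and it has one random entry per bit.

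Another way to save storage is to arrange the signal as a matrix and multiply on both sides. This is the idea of Kronecker compressed sensing [11] and of bilinear binary codes [12, 13]. We know of no recovery guarantee at the optimal rate for such codes.

It is therefore natural to ask whether a semi-tensor design can match a fully Gaussian matrix, and whether it can do so without dither. We show that it can, up to logarithms. Write $N=n^2$, $M=m^2$, $L=\log(mn)$ and $\alpha=s/m$. The contributions are as follows.

- **Near-optimal accuracy from $4\sqrt{MN}$ stored numbers (Theorem 1).** If $m\ge CsL^9$, then $\operatorname{sign}(A\ltimes X\ltimes B^T)$ determines all unit signals with at most $s$ nonzero rows and columns to error $C(L^9s^2/M+\beta)$. Here $\beta$ is the fraction of corrupted bits. The decoder is a linear program when $s=n$ and $\beta=0$. We do not claim an efficient decoder in the other cases.
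- **Sparse signals (Theorem 2).** If $m\ge CsL^5$ and no bit is corrupted, a linear program recovers all $s$-sparse unit signals to error $CL^5s/M$.
- **The role of the dimension mismatch (Theorem 3).** For the ordinary product $AXB^T$ with $m\ge CsL^9$, the noiseless error is at most
$$\alpha^2\Big(1+\frac{\alpha}{\tau(X)+\alpha^2}\Big)$$
up to logarithms, where $\tau(X)$ is the distance of $X$ from rank one. A matching lower bound holds with probability at least $3/4$ for each fixed $X$ of rank at most $s/2$, provided $s\ge CL^2$.

The main obstacle is the shortage of randomness. A net of the signals has $e^{\Omega(s^2)}$ points, while a fixed low-rank pair can remain unseparated with probability $e^{-O(mL)}$. The usual union bound therefore fails when $m\ll s^2$. We instead reveal the rows of $A$ gradually, so that each stage depends essentially on a low-rank part of the signals and concentrates at a rate proportional to that rank.

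Gradual revelation is borrowed from stochastic localization [16], and its schedule from reverse water-filling in rate–distortion theory. The balance between entropy and operator norm is in the spirit of [17].

Section 2 collects notation and known tools. Section 3 describes the measurement model. Section 4 states and proves the results, and Section 5 concludes. The paper is theoretical and contains no simulations.

## 2 Preliminaries

### 2.1 Notations

The letters $C,c$ denote positive absolute constants that may change from line to line. Throughout, $n\ge2$. "With high probability" (w.h.p.) means with failure probability $O((mn)^{-2})$. The letters $g,g'$ denote independent standard Gaussian vectors.

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{op}$ and $\|\cdot\|_1$ for the Euclidean, Frobenius, operator and entrywise $\ell_1$ norms. The positive part of a symmetric matrix $T$ is $T_+$. A *block* is an index set $I\times S$ with $|I|,|S|\le s$.

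If $X$ has singular values $\sigma_1\ge\sigma_2\ge\cdots$, its distance from the matrices of rank at most one is $\tau(X)=(\sum_{r\ge2}\sigma_r^2)^{1/2}$. Finally,
$$\|z\wedge h\|^2=\|z\|^2\|h\|^2-\langle z,h\rangle^2,\qquad w(Z,H)=\big(\mathbb E\|Zg\wedge Hg\|^2\big)^{1/2}.$$

### 2.2 Semi-tensor product and some known tools

**Definition 1** (See [10]). Suppose $U$ has $p$ columns and $V$ has $q$ rows, and let $t=\operatorname{lcm}(p,q)$. Their semi-tensor product is $U\ltimes V=(U\otimes I_{t/p})(V\otimes I_{t/q})$.

Besides standard tail bounds, we use the following facts.

**(F1)** For Gaussian measure, $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$ and $\operatorname{Ent}(e^f)\le\frac12\mathbb E[\|\nabla f\|^2e^f]$ [18]. Polynomials of bounded degree satisfy $\mathbb EP^4\le C(\mathbb EP^2)^2$, by hypercontractivity.

**(F2)** If $T\ne0$, then $\mathbb P(\|x+Tg\|\le\eta\|T\|_F)\le2\eta$ for every $x$. Anderson's inequality reduces this to $x=0$. It then follows from $\mathbb E\exp(-\|Tg\|^2/(2\eta^2\|T\|_F^2))\le\eta$.

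**(F3)** Any $p$ polynomials of bounded degree in $k$ variables have at most $(Cp)^k$ sign patterns [19].

**(F4)** Suppose a class of sets has at most $e^V$ traces on any $2m$ points. With probability at least $1-8e^{-x}$, every set $\Gamma$ in the class contains between $\frac m2\mathbb P(\Gamma)-C(V+x)$ and $2m\mathbb P(\Gamma)+C(V+x)$ of $m$ i.i.d. points [20, Theorem 5.1].

**(F5)** Given $p$ subspaces of $\mathbb R^s$ of dimension at most two and $0<\delta<1/2$, there is a matrix $G$ that preserves squared norms on all of them up to a factor $1\pm\delta$. It has at most $C\delta^{-2}\log(2p)$ rows, and $\|G\|_{op}\le\sqrt s$ [21].

**Lemma 1.** *An $m\times n$ standard Gaussian matrix with rows $b_j$ is w.h.p.* regular, *meaning that it has the following properties.*

*(i) All entries are at most $C\sqrt L$ in absolute value.*

*(ii) $\|(\sum_jx_jb_j)_S\|\le C\sqrt L(\sqrt s\|x\|+\|x\|_1)$ for all $x\in\mathbb R^m$ and $|S|\le s$.*

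*(iii) Let $\Gamma$ be an intersection of at most two sets of the form $\{|P(b)|\le r\}$ or $\{|P(b)|\ge r\}$. Here each $P$ is a polynomial of degree at most two in four $s$-sparse linear forms. Then*
$$\tfrac m2\mathbb P(g\in\Gamma)-CsL\le\#\{j:b_j\in\Gamma\}\le2m\mathbb P(g\in\Gamma)+CsL.$$

**Proof.** Part (i) is a union bound. By another union bound, every submatrix with at most $s$ rows and $s$ columns has operator norm at most $C\sqrt{sL}$. Split $x$ into groups of $s$ entries in decreasing order of magnitude. The Euclidean norms of the groups sum to at most $\|x\|+\|x\|_1/\sqrt s$, which gives (ii). For (iii), fact (F3) bounds the number of traces by $e^{CsL}$, and (F4) applies. ∎

## 3 Problem description

Arrange the signal as an $n\times n$ matrix. For $s\le n$, let $\mathbb B_s$ be the set of matrices with $\|X\|_F=1$ that are supported in a block. Thus $\mathbb B_n$ is the whole unit sphere. Let $\mathbb K_s^*$ be the set of unit-norm matrices with at most $s$ nonzero entries.

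Let $A,B\in\mathbb R^{m\times2n}$ be independent standard Gaussian matrices. The measurement model is
$$Y=\operatorname{sign}(\mathcal A(X)),\qquad\mathcal A(X)=A\ltimes X\ltimes B^T=A(X\otimes I_2)B^T.\tag{1}$$
We compare it with the ordinary model
$$Y=\operatorname{sign}(AXB^T),\qquad A,B\in\mathbb R^{m\times n}.\tag{2}$$

Put $X^\circ=(X\otimes I_2)/\sqrt2$. Model (1) is model (2) in dimension $2n$, applied to $X^\circ$. The map $X\mapsto X^\circ$ is a linear isometry. It doubles the multiplicity of every singular value, so
$$\tau(X^\circ)\ge\|X\|_F/\sqrt2.\tag{3}$$
We therefore state all auxiliary results for (2). Replacing $s$ or $n$ by a constant multiple changes only the constants.

Let $a_i,b_j$ be the rows of $A,B$. Write $U[i,j]=a_i^TUb_j$ and
$$\operatorname{dis}(X,X')=M^{-1}\#\{(i,j):X[i,j]\,X'[i,j]<0\}.$$
Our task is to bound this quantity from below. The next two lemmas put it in a convenient form.

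**Lemma 2.** *Let $X\neq X'$ be unit matrices in a common block with at least two entries. There are $Z,H$ in that block with*
$$\|Z\|_F=1,\quad\langle Z,H\rangle=0,\quad\|H\|_F=\|X-X'\|_F/1600,\quad\tau(Z)\ge\tau(X)/10,$$
*such that $|Z[i,j]|<|H[i,j]|$ implies $X[i,j]X'[i,j]<0$.*

**Proof.** Let $W$ be the unit tangent at $X$ of a shortest spherical arc from $X$ to $X'$. Put $x_0=\|X-X'\|_F/200$. For $0\le x\le x_0$, the direction of $X+xW$ lies on this arc.

Let $\wedge^2U$ be the array of $2\times2$ minors of $U$. If $\|U\|_F=1$, then $\|\wedge^2U\|_F^2=\sum_{p<q}\sigma_p^2\sigma_q^2$ lies between $\tau(U)^2/2$ and $\tau(U)^2$.

The function $f(k)=\wedge^2(X+kx_0W/4)$ is quadratic, so $f(0)=3f(1)-3f(2)+f(3)$. Hence $\|f(k)\|_F\ge\|f(0)\|_F/7$ for some $k\in\{1,2,3\}$. Let $Z$ be the normalization of $X+kx_0W/4$. Then $\tau(Z)\ge\tau(X)/(7\sqrt2(1+x_0^2))\ge\tau(X)/10$.

Choose $H\perp Z$ in $\operatorname{span}(X,W)$ with norm $x_0/8$. The directions of $Z\pm H$ are interior points of the arc. A linear functional with opposite signs at these points has opposite signs at the endpoints, because the arc has length at most $\pi$. ∎

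**Lemma 3.** *If $\|Z\|_F=1$ and $\langle Z,H\rangle=0$, then*
$$\|H\|_F\le\max\{w(Z,H),w(Z^T,H^T)\}\le\sqrt3\|H\|_F.$$

**Proof.** The Gaussian fourth-moment formula gives
$$w(Z,H)^2=\|H\|_F^2+2\|ZH^T\|_F^2-\|Z^TH\|_F^2-\operatorname{tr}\big((HZ^T)^2\big).$$
This is at least $\|H\|_F^2+\|ZH^T\|_F^2-\|Z^TH\|_F^2$. Adding the same inequality for the transposes proves the lower bound. The upper bound follows from $\mathbb E\|Zg\|^2\|Hg\|^2\le3\|H\|_F^2$. ∎

## 4 Main results

### 4.1 The proposed model

Given a possibly corrupted sign matrix $Y'$, we use Hamming distance minimization:
$$\hat X\in\arg\min_{U\in\mathbb B_s}\#\{(i,j):\operatorname{sign}(\mathcal A(U))_{ij}\ne Y'_{ij}\}.\tag{4}$$
For uncorrupted signs we also use the linear program of Plan and Vershynin [15]:
$$\min\|U\|_1\quad\text{subject to}\quad Y_{ij}\mathcal A(U)_{ij}\ge0\ \text{ for all }i,j,\qquad\langle Y,\mathcal A(U)\rangle=1.\tag{5}$$

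### 4.2 Theoretical guarantee

Signals close to rank one will require us to select special rows of $B$. We build this selection in from the start.

Fix a block $I\times S$, and restrict the $a_i$ and $b_j$ to $I$ and $S$. For a unit vector $v$ supported on $S$ and $0<t\le1$, put
$$D=\mathrm{Id}-(1-t)vv^T,\qquad J_0=\{j:|\langle b_j,v\rangle|\le t\},\qquad\tilde b_j=D^{-1}b_j.$$
Theorems 1 and 2 use only $t=1$, where $\tilde b_j=b_j$.

**Lemma 4.** *Let $B$ be regular and $CL\alpha\le t\le1$. The following hold for all blocks and all $v$.*

*(a) $\|\sum_{j\in J_0}x_j\tilde b_j\|\le C\sqrt L(\sqrt s\|x\|+\|x\|_1)$ for all $x$.*

*(b) Let $T\ne0$ be a matrix with columns indexed by $S$, and let $\eta>0$. At most $C(mt\eta+sL)$ indices $j\in J_0$ satisfy $\|T\tilde b_j\|\le\eta\|T\|_F$. At most $C(mt\eta^2+sL)$ satisfy $\|T\tilde b_j\|\ge\|T\|_F/\eta$.*

*(c) There is a constant $c_1\in(0,1)$ with the following property. If $Z,H$ lie in the block, $\|Z\|_F=1$ and $w=w(Z,H)>0$, then at least $c_1mt$ indices $j\in J_0$ are* good*, meaning*
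$$0<\|Z\tilde b_j\|\le C,\qquad\operatorname{dist}(H\tilde b_j,\operatorname{span}Z\tilde b_j)\ge100c_1w.$$

**Proof.** Part (a) follows from Lemma 1(ii), since $\|\tilde b_j-b_j\|\le1$ on $J_0$.

For a standard Gaussian $b$, the event $|\langle b,v\rangle|\le t$ has probability between $t/2$ and $t$. Conditionally on it, $\tilde b=D^{-1}b$ is standard Gaussian orthogonally to $v$. Its component $\xi$ along $v$ is independent and symmetric, with density between $1/4$ and $1$ on its support $[-1,1]$.

Consequently $\langle\tilde b,x\rangle$ has density at most $C/\|x\|$. Lemma 1(iii) then gives the first claim of (b) when $T$ has one row.

For general $T$, put $x=T^Tg$. If $\|T\tilde b_j\|\le\eta\|T\|_F$, then (F2) shows that $|\langle\tilde b_j,x\rangle|\le20\eta\|x\|$ with probability at least $1/2$. Averaging the one-row bound over $g$ proves the first claim.

If $\|T\tilde b_j\|\ge\|T\|_F/\eta$, then $|\langle\tilde b_j,x\rangle|\ge\|T\|_F/(2\eta)$ with probability at least $1/2$. Apply Lemma 1(iii) for each $g$, average, and use Chebyshev's inequality with $\mathbb E\langle\tilde b,x\rangle^2\le\|T\|_F^2$. This proves the second claim.

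For (c), consider
$$P(\tilde b)=\langle g,Z\tilde b\rangle\langle g',H\tilde b\rangle-\langle g',Z\tilde b\rangle\langle g,H\tilde b\rangle,\qquad\mathbb E_{g,g'}P(\tilde b)^2=2\|Z\tilde b\wedge H\tilde b\|^2.$$
As $P$ is quadratic in $\xi$, replacing $\xi$ by a standard Gaussian changes its second and fourth moments by bounded factors. By (F1) and the Paley–Zygmund inequality, $\mathbb P(|P|\ge cw)\ge c$. Applying Lemma 1(iii) for each $g,g'$ and averaging gives
$$\sum_{j\in J_0}\mathbb P_{g,g'}(|P(\tilde b_j)|\ge cw)\ge cmt.$$
Also $|J_0|\le3mt$. By Chebyshev's inequality, at least $c'mt$ indices satisfy $\|Z\tilde b_j\wedge H\tilde b_j\|\ge c'w$. By (b), at least half of them have $\|Z\tilde b_j\|\le C$. These indices are good if $c_1$ is small. ∎

We record what a good index provides. If $0<\|z\|\le C$, $\varepsilon\le1$ and $\operatorname{dist}(h,\operatorname{span}z)\ge100\varepsilon$, then a standard Gaussian $a$ satisfies
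$$\mathbb P\big(|\langle a,z\rangle|\le\varepsilon,\ |\langle a,h\rangle|\ge5\varepsilon,\ \|Z^Ta\|\ge\tau(Z)/10\big)\ge c\varepsilon.\tag{6}$$
Indeed, the first condition has probability at least $c\varepsilon$. Given $\langle a,z\rangle$, the second fails with probability at most $0.04$. The third fails with probability at most $0.2$ by (F2), since projecting the columns of $Z$ onto $z^\perp$ leaves Frobenius norm at least $\tau(Z)$.

The next lemma uses Herbst's argument for self-bounding functions [18].

**Lemma 5.** *Let $K>0$, $\varphi(x)=x/(K+x)$ and $0<\omega\le\delta\le1/4$. Let $f$ be smooth, positive and bounded, with $\|\nabla f\|^2\le\omega f(K+f)$. Then, for $\lambda=\delta/\omega$,*
$$\mathbb Ee^{-\lambda\varphi(f(g))}\le e^{-\lambda(1-2\delta)\varphi(\mathbb Ef(g))}.$$

**Proof.** Put $V=\mathbb Ef(K+f)$ and $u=\varphi(f)$. By (F1), $\operatorname{Var}f\le\omega V$, so $(1-\omega)V\le\mathbb Ef\,(K+\mathbb Ef)$. Cauchy–Schwarz gives
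$$\mathbb Eu\ge(\mathbb Ef)^2/V\ge(1-\delta)\varphi(\mathbb Ef).$$
Differentiation gives $\|\nabla u\|^2\le\omega u$. For $x>0$, the variables $u$ and $e^{-xu}$ are negatively correlated. Hence (F1) yields
$$\frac{d}{dx}\,\frac{\log\mathbb Ee^{-xu}}{x}=\frac{\operatorname{Ent}(e^{-xu})}{x^2\,\mathbb Ee^{-xu}}\le\frac\omega2\,\mathbb Eu.$$
Integrating from $0$ to $\lambda$ gives $\log\mathbb Ee^{-\lambda u}\le-\lambda(1-\delta/2)\mathbb Eu$. Combining the two bounds proves the lemma. ∎

The following proposition is the core of the paper.

**Proposition 1.** *Let $\Lambda=C_0L^9$ with $C_0$ sufficiently large, and suppose $\Lambda\alpha\le1$. W.h.p. the following holds for all blocks, all $v$ and all $t\in[\Lambda\alpha,1]$. Suppose $Z,H$ lie in the block and, with $w=w(Z,H)$,*
$$\|Z\|_F=1,\quad\|H\|_F\le m,\quad\tau(Z)\ge\Lambda\alpha,\quad\tau(H)\le2w,\quad\Lambda\alpha^2/t\le w\le1.$$
*Then at least $cMtw$ pairs $(i,j)$ satisfy $2|a_i^TZ\tilde b_j|<|a_i^TH\tilde b_j|$.*

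**Proof.** Condition on a regular $B$. Steps 1–4 associate functions with each admissible choice of the block, $v,t,Z,H$, without reference to $A$. Put
$$\varepsilon=c_1w\in[m^{-2},1],\qquad\delta=1/(100L),\qquad z_j=Z\tilde b_j,\qquad h_j=H\tilde b_j.$$

*Step 1: a test function.* Fix a smooth $\chi:\mathbb R^2\to[0,1]$ with bounded gradient. Let it equal $1$ on $\{|x|\le1,|y|\ge5\}$ and vanish outside $\{|x|<2,|y|>4\}$. Define
$$\psi(x,y)=m^{-4(1-\chi(x/\varepsilon,\,y/\varepsilon))}.$$
Then $m^{-4}\le\psi\le1$ and $\|\nabla\psi\|\le CL\psi/\varepsilon$. Moreover, $\psi=m^{-4}$ unless $|x|<2\varepsilon$ and $2|x|<|y|$.

Let $(\xi,\zeta)$ be centered Gaussian with covariance $\Sigma$ and standard deviations $p,p'$. Put $\Psi_\Sigma(x,y)=\mathbb E\psi(x+\xi,y+\zeta)$. We claim that
$$|\partial_2\Psi_\Sigma|\le\frac{CL}\varepsilon\Psi_\Sigma,\qquad|\partial_1\Psi_\Sigma|\le\frac{CL(1+p'/\varepsilon)}{\sqrt{p^2+\varepsilon^2}}\Psi_\Sigma.\tag{7}$$
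Both derivatives are at most $CL\Psi_\Sigma/\varepsilon$, which settles the case $p\le\varepsilon$. For $p>\varepsilon$, Gaussian integration by parts gives
$$\mathbb E[\xi\psi]=p^2\partial_1\Psi_\Sigma+\operatorname{Cov}(\xi,\zeta)\,\partial_2\Psi_\Sigma.$$
Splitting at $|\xi|=Cp\sqrt L$ and using $\Psi_\Sigma\ge m^{-4}$ shows that $|\mathbb E[\xi\psi]|\le Cp\sqrt L\,\Psi_\Sigma$. This proves (7).

We also need stability in $\Sigma$. If $\delta_1=c\delta/L$ with $c$ small, then
$$(1-\delta_1)\Sigma\preceq\Sigma'\preceq(1+\delta_1)\Sigma\quad\Longrightarrow\quad|\log\Psi_\Sigma-\log\Psi_{\Sigma'}|\le\delta/4.\tag{8}$$
To see this, work on the common range, in coordinates where $\Sigma$ is the identity. The two densities have ratio $e^{\pm C\delta_1L}$ on the ball of radius $C\sqrt L$. The complement of this ball has mass at most $\delta_1m^{-4}$ under both laws.

*Step 2: a decreasing sequence of covariances.* Define
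$$\kappa(\gamma)=\varepsilon^2/\gamma^2+\sum_r\min\{\sigma_r(Z)^2/\gamma^2,1\}.$$
Let $k_0=\lceil CL^6\rceil$ with $C$ large. Since $m\ge\Lambda$, we may assume $k_0\le m$. Choose $\gamma_0\le1$ with $\kappa(\gamma_0)=k_0$, and set
$$\gamma_l=2^{-l}\gamma_0,\qquad\kappa_l=\kappa(\gamma_l),\qquad\rho_l=4w/\sqrt{\kappa_l},\qquad k_l=\lfloor\min\{\kappa_l,m\}\rfloor.$$
Then $\kappa_l\le\kappa_{l+1}\le4\kappa_l$. Let $\ell$ be the first index with $\gamma_\ell\le\varepsilon/\sqrt m$. We have $\ell+1\le5L$ and $k_\ell=m$.

On $\mathbb R^I$, define $Q_{\ell+1}=0$ and, for $l\le\ell$,
$$Q_l=\Big[\mathrm{Id}+(ZZ^T/\gamma_l^2-\mathrm{Id})_++(HH^T/\rho_l^2-\mathrm{Id})_+\Big]^{-1}.$$
These matrices decrease in the semidefinite order, and
$$\|Q_l^{1/2}Z\|_{op}\le\gamma_l,\qquad\|Q_l^{1/2}H\|_{op}\le\rho_l.\tag{9}$$
The first positive part has rank at most $\kappa_l$. Since $\tau(H)\le2w$, the second has rank at most $1+\kappa_l/4\le\kappa_l/2$. All ranks are also at most $s\le m$. Therefore
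$$\operatorname{rank}(\mathrm{Id}-Q_l)\le\operatorname{rank}(\mathrm{Id}-Q_{l+1})\le16k_l\qquad(l\le\ell).\tag{10}$$

Without the $H$ term, $Z^TQ_lZ$ would have eigenvalues $\min\{\sigma_r(Z)^2,\gamma_l^2\}$. Including that term subtracts a positive semidefinite matrix of rank at most $\kappa_l/2$ and norm at most $\gamma_l^2$. This proves the first inequality in
$$\|Q_l^{1/2}Z\|_F^2+\varepsilon^2\ge\gamma_l^2\kappa_l/2,\qquad\|Q_0^{1/2}H\|_F^2\le\rho_0^2+\tau(H)^2\le9w^2.\tag{11}$$
The second follows by dropping the $Z$ term from $Q_0^{-1}$.

*Step 3: the chain.* By (F5), choose $G$ with $q\le CL^5$ rows that has distortion $\delta_1$ on every space $\operatorname{span}(Q_l^{1/2}z_j,Q_l^{1/2}h_j)$. Let $J$ consist of the $j\in J_0$ satisfying
$$\|GQ_l^{1/2}z_j\|\ge\frac{c_2}L\|Q_l^{1/2}Z\|_F\ \text{ for all }l\le\ell,\qquad\|GQ_0^{1/2}h_j\|\le w/c_2.\tag{12}$$
By Lemma 4(b) and (11), $|J_0\setminus J|\le C(c_2mt+sL^2)$. For small $c_2$, the set $J$ therefore contains at least $c_1mt/2$ good indices.

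Define
$$\Theta(a)=\sum_{j\in J}\psi(\langle a,z_j\rangle,\langle a,h_j\rangle),\qquad K=C\big(mt\varepsilon/\tau(Z)+sL\big),\qquad\varphi(x)=\frac{x}{K+x}.$$
By Lemma 4(b), the constant in $K$ can be chosen so that $\Theta(a)\le K$ whenever $\|Z^Ta\|\ge\tau(Z)/10$. On this event $\varphi(\Theta)\ge\Theta/(2K)$. Summing (6) over the good indices gives
$$\mathbb E\varphi(\Theta(g))\ge cmt\varepsilon/K.\tag{13}$$

Let $\mu_0\sim\mathcal N(0,\mathrm{Id}-Q_0)$ and $\mu_{l+1}=\mu_l+R_lg_l$. Here $R_l=(Q_l-Q_{l+1})^{1/2}$, and the $g_l$ are independent standard Gaussians. Then $a:=\mu_{\ell+1}$ is standard Gaussian. Put
$$\Theta_l(\mu)=\mathbb E\Theta(\mu+Q_l^{1/2}g),\qquad F_l(a)=\mathbb E[\varphi(\Theta_l(\mu_l))\mid a].$$
We have $0\le F_l\le1$ and $F_{\ell+1}=\varphi\circ\Theta$. Since $\varphi$ is concave, $\mathbb EF_0\ge\mathbb E\varphi(\Theta(g))$.

*Step 4: one link.* Fix $l\le\ell$ and $\mu$, and let $f(g)=\Theta_{l+1}(\mu+R_lg)$. Then $\mathbb Ef=\Theta_l(\mu)$.

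The function $f$ is a sum of terms $\Psi_j=\Psi_{\Sigma_j}$, $j\in J$, where $\Sigma_j$ is the Gram matrix of $Q_{l+1}^{1/2}z_j$ and $Q_{l+1}^{1/2}h_j$. The corresponding standard deviations satisfy
$$p_j'\le C\varepsilon,\qquad\frac{\gamma_l}{\sqrt{p_j^2+\varepsilon^2}}\le\frac{CL}{\sqrt{k_l}}.$$
For $l<\ell$ this follows from (11) and (12). For $l=\ell$ it follows from the definition of $\ell$. Also $\rho_l/\varepsilon\le C/\sqrt{k_l}$.

Now
$$\nabla f=R_lZ\sum_{j\in J}(\partial_1\Psi_j)\tilde b_j+R_lH\sum_{j\in J}(\partial_2\Psi_j)\tilde b_j.$$
Use (7), (9), Lemma 4(a) and $\sum_j\Psi_j^2\le\sum_j\Psi_j=f$. They give
$$\|\nabla f\|^2\le\frac{CL^5}{k_l}(sf+f^2)\le\frac{CL^5}{k_l}f(K+f).$$
By the choice of $k_0$, Lemma 5 applies, with $\lambda_l=ck_l/L^6$. Apply it conditionally on $\mu_l$, and then use Jensen's inequality conditionally on $a$. The result is
$$\mathbb E\exp\big(\lambda_l[(1-2\delta)F_l(a)-F_{l+1}(a)]\big)\le1.\tag{14}$$

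*Step 5: counting the links.* Fix an integer $k\in[k_0,m]$. Consider all pairs $(F_l,F_{l+1})$ with $k_l=k$, over all admissible choices. We claim that they fall into at most $e^{CksL}$ classes with the following property. Corresponding functions in one class differ by a factor of at most $e^\delta$ on the cube $\|a\|_\infty\le C\sqrt L$.

There are at most $e^{CsL}$ blocks. Given the block, $J$ is defined by $O(mL)$ quadratic inequalities in $O(qsL)$ real parameters. These are $v$, $t$, the thresholds in (12), and the entries of $GQ_l^{1/2}ZD^{-1}$ and $GQ_0^{1/2}HD^{-1}$. By (F3), there are at most $e^{CqsL^2}\le e^{CksL}$ sets $J$.

Given $a$, the vector $\mu_l$ has the law of $(\mathrm{Id}-Q_l)a+(Q_l-Q_l^2)^{1/2}g$. Hence
$$F_l(a)=\mathbb E_g\,\varphi\Big(\sum_{j\in J}\Psi_{\Sigma_j}\big(a^TU_1b_j+g^TU_2b_j,\ a^TU_3b_j+g^TU_4b_j\big)\Big),$$
where now $\Sigma_j$ is the Gram matrix of $Q_l^{1/2}z_j$ and $Q_l^{1/2}h_j$. By (10), the matrices $U_1,\dots,U_4$ have rank at most $16k$. The same description holds for $F_{l+1}$.

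Replace $\Sigma_j$ by the Gram matrix of $U_5b_j$ and $U_6b_j$, where
$$U_5=GQ_l^{1/2}ZD^{-1},\qquad U_6=GQ_l^{1/2}HD^{-1}.$$
By (8), and since $\varphi(yx)\le y\varphi(x)$ for $y\ge1$, this changes $F_l$ by a factor of at most $e^{\delta/4}$.

The new smoothing variables can be written as $(g'^TU_5b_j,\,g'^TU_6b_j)$. On the cube, the modified function is therefore $(mn)^C$-Lipschitz in $(U_1,\dots,U_6,\varepsilon,K)$. These parameters are bounded by $(mn)^C$, and the function is at least $(mn)^{-C}$. After factoring $U_1,\dots,U_4$, there are $O(ks)$ real parameters. Rounding them to precision $(mn)^{-C'}$ proves the claim.

*Step 6: the union bound.* Choose one representative pair from each class. Apply (14) to the independent rows $a_1,\dots,a_m$, use Markov's inequality, and take a union bound over the classes and over $k$. W.h.p. all $a_i$ lie in the cube, and every link satisfies
$$\sum_iF_{l+1}(a_i)\ge(1-4\delta)\sum_iF_l(a_i)-\frac{Ck_lsL}{\lambda_l}\ge(1-4\delta)\sum_iF_l(a_i)-CsL^7.$$
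The rank $k_l$ has cancelled from the error term.

For the start of the chain, use $\mathbb Ee^{-F_0}\le e^{-\mathbb EF_0/2}$ and the classes for $k=k_0$. The complement of the cube contributes at most $1/m$ to any expectation. Thus w.h.p. every admissible choice satisfies
$$\sum_iF_0(a_i)\ge\tfrac m3\mathbb EF_0-CsL^7.$$
Since $(1-4\delta)^{\ell+1}\ge4/5$, these bounds and (13) yield
$$\sum_i\varphi(\Theta(a_i))\ge cMt\varepsilon/K-CsL^8.$$
The hypotheses give
$$Mt\varepsilon/K\ge c\min\{m\tau(Z),\,Mt\varepsilon/(sL)\}\ge cC_0sL^8.$$
For large $C_0$ the error term is absorbed. As $\varphi(x)\le x/K$, we obtain $\sum_i\Theta(a_i)\ge cMt\varepsilon$.

Each pair $(i,j)$ with the required inequality contributes at most $1$ to this sum. All other pairs together contribute at most $m^{-2}$. This proves the proposition. ∎

We can now prove the main theorem.

**Theorem 1.** *Consider model (1) with $m\ge CsL^9$. With probability at least $1-(mn)^{-1}$, all $X,X'\in\mathbb B_s$ satisfy*
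$$\|X-X'\|_F\le C\Big(\frac{L^9s^2}M+\operatorname{dis}(X^\circ,X'^\circ)\Big).\tag{15}$$
*On this event the following hold for every $X\in\mathbb B_s$.*

*(a) If $Y'$ differs from $Y$ in at most $\beta M$ entries, every solution of (4) satisfies $\|\hat X-X\|_F\le C(L^9s^2/M+\beta)$.*

*(b) If $s=n$, then (5) is feasible, and the normalization of any feasible point is within $CL^9N/M$ of $X$.*

**Proof.** Use dimension $2n$ and block size $4s$. Apply Lemma 2 to $X^\circ$ and $X'^\circ$. By (3), $\tau(Z)\ge1/15\ge\Lambda\alpha$.

Assume that Proposition 1 holds both for $(A,B)$ and for $(B,A)$. By Lemma 3, after transposing if necessary, $\|H\|_F\le w(Z,H)\le1$. Apply the proposition with $t=1$. Either $w<\Lambda\alpha^2$, or $\operatorname{dis}(X^\circ,X'^\circ)\ge cw$. This proves (15).

In (a), the sign patterns of $X$ and $\hat X$ differ in at most $2\beta M$ entries. In (b), inequality (15) with $X'=-X$ shows that $\mathcal A(X)\ne0$, so a multiple of $X$ is feasible. Every feasible $U$ is nonzero and has $\operatorname{dis}(X^\circ,U^\circ)=0$. ∎

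**Remark 1.** Suppose the signal set contains the unit sphere of a subspace of dimension $k$, where $2\le k\le M$. Then every matrix with $M$ rows and every decoder have worst-case error at least $ck/M$ [5, Theorem 1]. Here $k=s^2$.

The term $\beta$ is also necessary. Any $M$ hyperplanes cut a great circle in at most $2M$ points, so some arc of length $\pi\beta$ crosses at most $\beta M$ of them. Thus, for $s\ge2$, Theorem 1 is optimal up to the factor $L^9$.

**Remark 2.** In the noise model of [1], each bit is correct independently with probability $p>1/2$. By (F3), the signals in $\mathbb B_s$ have at most $e^{Cs^2L}$ sign patterns. For two patterns at Hamming distance $h$, the probability that at least half of those $h$ bits are flipped is at most $e^{-(2p-1)^2h/2}$. A union bound and (15) show that w.h.p. (4) has uniform error at most $C(L^9+L(2p-1)^{-2})s^2/M$.

Signals with only $s$ nonzero entries have much smaller entropy. For them no chain is needed, and the decoder is efficient.

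**Theorem 2.** *Consider model (1) with $m\ge CsL^5$. With probability at least $1-(mn)^{-1}$, for every $X\in\mathbb K_s^*$, program (5) is feasible and every solution $\hat X$ satisfies*
$$\big\|\hat X/\|\hat X\|_F-X\big\|_F\le CL^5s/M.$$

**Proof.** Choose successively, with sufficiently large constants,
$$k=\lceil CsL^4\rceil,\qquad h=\lceil CkL\rceil,\qquad\eta=Ch/M.$$
Let $\varepsilon=c_3\eta$ for a small absolute constant $c_3$. By hypothesis, $m/h$ exceeds a large constant. A *matching* is a set of pairs $(i,j)$ with distinct rows and distinct columns.

*Step 1: upper bounds on matchings.* For a fixed unit $U$, the variables $U^\circ[i,j]$ along a matching are independent, and $\mathbb Ee^{|U^\circ[i,j]|/2}\le3$. For each $r\le m$, take a union bound over matchings of size $r$ and over $1/2$-nets of the $r$-sparse unit matrices. Then split a general $U$ as in Lemma 1(ii). W.h.p., for all $U$ and all matchings $\Omega$,
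$$\frac1{|\Omega|}\sum_\Omega|U^\circ[i,j]|\le CL\Big(\|U\|_F+\frac{\|U\|_1}{\sqrt{|\Omega|}}\Big).\tag{16}$$
The full grid is a union of $m$ matchings of size $m$, so its average obeys the bound for $|\Omega|=m$.

We also have $M^{-1}\sum_{i,j}|X^\circ[i,j]|\ge c$ for every $X\in\mathbb K_s^*$. Indeed, Lemmas 1(iii) and 4(b) give $cm$ indices with $\|X^\circ b_j\|\ge c$, and Lemma 1(iii) for $A$ applies to each.

*Step 2: separating matchings.* Consider $2k$-sparse $Z,H$ with
$$\tfrac12\le\|Z\|_F\le2,\qquad\|H\|_F\le4\eta,\qquad\operatorname{dist}(H,\operatorname{span}Z)\ge\eta.$$
We show that w.h.p. every such pair has a matching of size $h$ on which
$$|Z^\circ[i,j]|\le2\varepsilon,\qquad|H^\circ[i,j]|\ge4\varepsilon.\tag{17}$$

Fix a pair. By Lemma 3 and symmetry, assume $w(Z^\circ,H^\circ)\ge\eta/2$. By (F1), Paley–Zygmund, Markov's inequality and (F2), a Gaussian $b$ satisfies, with probability at least $c$,
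$$c\le\|Z^\circ b\|\le C,\qquad\operatorname{dist}(H^\circ b,\operatorname{span}Z^\circ b)\ge100\varepsilon.$$
By (3) and (6), the set
$$\Gamma=\{(a,b):|a^TZ^\circ b|\le\varepsilon,\ |a^TH^\circ b|\ge5\varepsilon,\ \|Z^\circ b\|\ge c,\ \|Z^{\circ T}a\|\ge c\}$$
has Gaussian measure at least $c\varepsilon$. Each of its sections, in either variable, has measure at most $C\varepsilon\le1/m$.

Let $V(B)=\mathbb P_a((a,b_j)\in\Gamma\text{ for some }j)$. Since $1-(1-p)^m\ge mp/2$ for $p\le1/m$, we have $\mathbb EV\ge cm\varepsilon$. Changing one $b_j$ changes $V$ by at most $C\varepsilon$. By McDiarmid's inequality, $V\ge cm\varepsilon$ except with probability $e^{-cm}$.

Now reveal the $a_i$ in order, matching each to an unused column when possible. Until $h$ matches have been made, each row succeeds with conditional probability at least $cm\varepsilon-Ch\varepsilon\ge cm\varepsilon/2$. By the choice of $\eta$ and a binomial tail bound, the procedure fails with probability at most $e^{-h}$.

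The pairs $(Z,H)$ have an $(mn)^{-10}$-net of size $e^{CkL}\le e^{h/2}$. A union bound over it, together with Lemma 1(i), proves (17) for all pairs.

*Step 3: the linear program.* By Step 1, a positive multiple of $X$ is feasible. Rescale $\hat X$ so that $E=\hat X-X$ satisfies $\langle Y,\mathcal A(E)\rangle=0$. Optimality gives $\|X+E\|_1\le\|X\|_1$, and hence $\|E\|_1\le2\sqrt s\|E\|_F$.

Write $E=\lambda X+E'$ with $E'\perp X$. Then $\|E'\|_1\le3\sqrt s\|E\|_F$, and Step 1 gives
$$c|\lambda|\le CL\big(\|E'\|_F+\sqrt{s/m}\,\|E\|_F\big).$$
It follows that $\|E\|_F\le CL\|E'\|_F$. We may therefore assume $E'\ne0$. The matrix $W=E'/\|E'\|_F$ satisfies $\|W\|_1\le CL\sqrt s$.

Suppose the normalized error exceeds $8\eta$. Then $X+8\eta W$ is a nonnegative combination of $X$ and $\hat X$, so it satisfies the sign constraints. Since $X$ does too,
$$|(X+4\eta W)^\circ[i,j]|\ge4\eta|W^\circ[i,j]|\quad\text{for all }i,j.\tag{18}$$

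Let $W'$ keep the $k$ largest entries of $W$, and put $W''=W-W'$. Then $\|W''\|_F\le CL\sqrt{s/k}$, which is small. Step 2 applies to $Z=X+4\eta W'$ and $H=4\eta W'$.

On the resulting matching, (17) and (18) force $|W''^\circ[i,j]|\ge c_3/4$. But (16) bounds the average of these numbers by $CL^2\sqrt{s/k}<c_3/4$. This contradiction shows that the error is at most $8\eta$. ∎

**Remark 3.** The rate $s/M$ is optimal by Remark 1. A condition $m\gtrsim s$ is also necessary for model (1). If $X$ has a single nonzero column, then $\mathcal A(X)$ depends on only $2m$ linear forms in that column.

### 4.3 Discussion on dither and dimension mismatch

The undithered one-sided measurements $\operatorname{sign}(AX)$ lose the scale of every column of $X$. This is why a dither is used in [1]. Multiplying on both sides links the scales. Model (1) can also be written as $\operatorname{sign}(A_1XB_1^T+A_2XB_2^T)$, so each term acts as a dither for the other. The next theorem quantifies what is lost when there is only one term.

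**Theorem 3.** *Consider the ordinary model (2), and put $R(X)=1+\alpha/(\tau(X)+\alpha^2)$.*

*(a) Let $m\ge CsL^9$. With probability at least $1-(mn)^{-1}$, all $X,X'\in\mathbb B_s$ satisfy*
$$\|X-X'\|_F\le CL^{19}R(X)\big(\alpha^2+\operatorname{dis}(X,X')\big).$$

*(b) Let $CL^2\le s\le m/2$, and fix $X\in\mathbb B_s$ of rank at most $s/2$. With probability at least $3/4$, some $X'\in\mathbb B_s$ has the same measurements as $X$ and satisfies*
$$\|X-X'\|_F\ge cL^{-5}R(X)\,\alpha^2.$$

**Proof of (a).** Use block size $2s$. Assume that $A,B$ are regular, that Proposition 1 holds in both orientations, and that $\Lambda\alpha\le1/4$. Take $Z,H$ from Lemma 2. Write $\eta=\|H\|_F$, $\tau=\tau(Z)$ and $\beta=\operatorname{dis}(X,X')$.

*Case 1: $\tau\ge\Lambda\alpha$.* The proof of Theorem 1 gives $\eta\le\Lambda\alpha^2+C\beta$.

*Case 2: $\tau<2\Lambda^2\alpha^2$.* By Lemma 3, assume $w(Z,H)\ge\eta$. Lemma 4(c) with $t=1$ gives $cm$ good indices $j$. For each of them, (6) and Lemma 1(iii) give at least $cm\eta-CsL$ separating rows. Hence $\eta\le C(\beta+L\alpha)$.

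In this case $\tau(X)\le20\Lambda^2\alpha^2$, so $\alpha\le21\Lambda^2R(X)\alpha^2$. The assertion follows.

*Case 3: $2\Lambda^2\alpha^2\le\tau<\Lambda\alpha$.* Let $\sigma_1,u,v$ be the leading singular triple of $Z$, and put $\Pi=\mathrm{Id}-uu^T$. Define
$$H'=H-(u^THv/\sigma_1)Z.$$
Then $u^TH'v=0$ and $\eta\le\|H'\|_F\le2\eta$. Moreover, $2|Z[i,j]|<|H'[i,j]|$ implies $|Z[i,j]|<|H[i,j]|$. After transposing if necessary, $\|\Pi H'\|_F\ge\eta/\sqrt2$.

Take $t=\tau/(2\Lambda\alpha)\ge\Lambda\alpha$, and put $\nu=\|ZD\|_F$. Since $t\sigma_1\ge\tau$,
$$t\sigma_1\le\nu\le\sqrt2\,t\sigma_1,\qquad\tau(ZD/\nu)=\tau/\nu\ge\Lambda\alpha.$$
Write $g=g_1v+g_\perp$. The norm of $ZDg\wedge H'Dg$ is at least that of
$$\langle u,ZDg\rangle\Pi H'Dg-\langle u,H'Dg\rangle\Pi ZDg=t^2\sigma_1g_1^2\,\Pi H'v+t\sigma_1g_1\,\Pi H'g_\perp-\langle u,H'g_\perp\rangle Zg_\perp.$$
The functions $1$, $g_1$ and $g_1^2-1$ are orthogonal. Hence $w(ZD,H'D)\ge t\sigma_1\|\Pi H'D\|_F$. For $w=w(ZD/\nu,H'D/\nu)$ this gives
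$$\tau(H'D/\nu)\le\|\Pi H'D\|_F/\nu\le\sqrt2\,w,\qquad w\ge\eta/3.$$
If $w>1$, divide $H'$ by $w$, so that $w=1$. The bounds $\tau(H'D/\nu)\le\sqrt2\,w$ and $w\ge\eta/3$ remain true.

Apply Proposition 1 to $ZD/\nu$ and $H'D/\nu$, noting that $D\tilde b_j=b_j$. It gives $\eta\le C(\Lambda\alpha^2+\beta)/t$. The assertion follows because $\tau\ge(\tau(X)+\alpha^2)/11$. ∎

**Proof of (b).** Work in an $s\times s$ block containing $X$, and write $\tau=\tau(X)$. Put
$$\varepsilon_0=c_4\alpha^2/L^3,\qquad\Omega=\{(i,j):|X[i,j]|\le\varepsilon_0\}.$$
Conditioning on $a_i$ and using (F2) gives $\mathbb P((i,j)\in\Omega)\le C\varepsilon_0\log(e/\varepsilon_0)$. With probability at least $0.9$, therefore, $|\Omega|\le c_5s^2/L^2$. Here $c_5$ can be made as small as desired by decreasing $c_4$. We assume this bound. The other events below hold w.h.p.

It suffices to find a large perturbation $E\perp X$ that preserves all signs. The normalization of $X+E$ is then at distance at least $c\min\{\|E\|_F,1\}$ from $X$.

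*Case 1: $\tau\ge\alpha$.* Here $R(X)\le2$. The matrices $E\perp X$ with $E[i,j]=0$ on $\Omega$ form a space of dimension at least $s^2/2$. Also $\|a_i\|\|b_j\|\le Cs$ for all $i,j$. A uniformly random unit $E$ in this space therefore has $\max_{i,j}|E[i,j]|\le C\sqrt L$ with positive probability. Multiplying it by $c\varepsilon_0/\sqrt L$ gives the perturbation.

*Case 2: $\tau<\alpha$.* By rotation invariance, assume $X$ is diagonal of rank $r\le s/2$. Let $x_i,y_j$ be the first coordinates of $a_i,b_j$. Then $\sigma_1\ge1/2$ and
$$|X[i,j]-\sigma_1x_iy_j|\le CL\tau\quad\text{for all }i,j.$$
Call row $i$ *small* if $|x_i|\le\alpha/50$, and define small columns in the same way. There are at most $s/8$ of each.

Let $\Omega'$ be $\Omega$ with the small rows and columns removed. Every remaining row has $\|X^Ta_i\|\ge\alpha/100$, and similarly for columns. By a binomial tail bound, each row and column contains at most
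$$d=C(m\varepsilon_0/\alpha+L)$$
elements of $\Omega'$. Note that $Ld/s$ can be made arbitrarily small.

Condition on the first $r$ coordinates of all $a_i,b_j$, and on all coordinates of the small ones. Within the last $s-r$ coordinates, let $U$ and $V$ be the orthogonal complements of the small $a_i$ and of the small $b_j$. Both have dimension at least $s/4$. The projections $\hat a_i\in U$ and $\hat b_j\in V$ of the other vectors are independent standard Gaussians.

We construct $E=E_1+E_2$. The first term is large, and the second repairs the signs that it changes.

Fix a unit $e\in U$. Let $v'$ be the vector of least norm, supported on the last $s-r$ coordinates, with $y_j+\langle b_j,v'\rangle=0$ for all small $j$. The Gaussian matrix of this system has least singular value at least $c\sqrt s$, so $\|v'\|\le C\alpha$. With $e_1$ the first basis vector, put
$$E_1=\theta\,e(e_1+v')^T,\qquad\theta=\frac{c_6\,\alpha^3}{L^5(\tau+\alpha^2)},$$
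where $c_6$ is sufficiently small. Then $E_1[i,j]=0$ on the small rows and columns. Elsewhere,
$$|E_1[i,j]|\le CL\theta|y_j|\le\alpha|y_j|/400.$$
If $|E_1[i,j]|>|X[i,j]|/2$, then $\alpha|y_j|/100\le CL\tau+\alpha|y_j|/200$, and so $|y_j|\le CL\tau/\alpha$. By the choice of $\theta$,
$$|E_1[i,j]|\le\max\{|X[i,j]|/2,\ \varepsilon_0/4\}\quad\text{for all }i,j.\tag{19}$$

The repair is an outer-product rule, as in associative memories [22]:
$$E_2=\frac{\varepsilon_0}{\dim U\dim V}\sum_{(i,j)\in\Omega'}Y_{ij}\,\hat a_i\hat b_j^T.$$
Its measurements also vanish on the small rows and columns. Fix any other pair $(p,q)$. If $(p,q)\in\Omega'$, its own term contributes at least $3\varepsilon_0/4$ to $Y_{pq}E_2[p,q]$.

To bound the other terms, put
$$u_i=\sum_{j\ne q:\,(i,j)\in\Omega'}Y_{ij}\langle\hat b_j,\hat b_q\rangle.$$
Given $\hat b_q$ this is Gaussian. Hence $|u_i|\le C\sqrt{Lsd_i}$, where $d_i$ is the size of row $i$ of $\Omega'$. Before normalization, the other terms sum to
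$$\|\hat a_p\|^2u_p+\sum_{i\ne p}\langle\hat a_i,\hat a_p\rangle\big(u_i+\mathbf 1_{(i,q)\in\Omega'}Y_{iq}\|\hat b_q\|^2\big).$$
The last sum is Gaussian given $\hat a_p$ and all $\hat b_j$. Their total contribution to $E_2[p,q]$ is therefore at most
$$C\varepsilon_0\Big(\sqrt{Ld/s}+L\sqrt{|\Omega|}/s\Big)\le\varepsilon_0/4$$
in absolute value, simultaneously for all $p,q$.

On $\Omega'$, (19) gives $Y_{pq}(X+E_1)[p,q]\ge-\varepsilon_0/4$, while $Y_{pq}E_2[p,q]\ge\varepsilon_0/2$. At every other entry that is perturbed, $|X[p,q]|>\varepsilon_0$, and the perturbation is at most $\frac34|X[p,q]|$. Thus all signs are preserved.

Finally, $E\perp X$ and $\|E\|_F\ge\|Ee_1\|=\theta\ge cL^{-5}R(X)\alpha^2$. ∎

**Remark 4.** Where both parts of Theorem 3 apply, the noiseless error of the ordinary product has three regimes, up to logarithms.

| Distance from rank one | Error |
|---|---|
| $\tau(X)\le\alpha^2$ | $\alpha=s/\sqrt M$ |
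| $\alpha^2\le\tau(X)\le\alpha$ | $\alpha^3/\tau(X)$ |
| $\tau(X)\ge\alpha$ | $\alpha^2=s^2/M$ |

By (3), the semi-tensor product places every signal in the last regime. It only doubles the storage.

## 5 Conclusion

Once $m$ exceeds $s$ by a polylogarithmic factor, two-sided semi-tensor measurements match the worst-case accuracy of a fully Gaussian matrix, up to logarithms. This holds for sparse signals and for signals with few nonzero rows and columns. The design needs no dither and stores $4\sqrt{MN}$ numbers instead of $MN$. The dimension mismatch matters, since the ordinary product achieves only the square root of the optimal error on $\mathbb B_s$.

Three questions remain. We have not given an efficient near-optimal decoder for $\mathbb B_s$ when $s<n$, or for corrupted signs. The powers of $L$ have not been optimized. Finally, products of three or more factors would save more storage, but they may contain fewer random numbers than the signal has parameters, and our argument does not cover them.
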